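# Generalized Markov Chains That Look Ordinary Row by Row

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional chaotic probability source chooses the law of each outcome from a set attached to the previous $K$ outcomes. Fierens and Fine analyze such a source one *row* at a time, a row being the subsequence of outcomes that follow a given context. We ask when a deterministic selection function, known to the analyst, can make every row look like that of an ordinary Markov chain. We assume a finite alphabet and compact sets of strictly positive measures. We show that all row-wise selection rules, computable or not, can be fooled on subsequences of positive density if and only if no row of the chain carries more entropy per unit time than the whole source can produce. If the inequality is strict, each row can be made absolutely continuous with respect to the i.i.d. law. For rational data this is achieved in polynomial time from the last $O(\log n)$ outcomes. Exact imitation has a different threshold. Suppose that $K=1$ and the source must toss one of two coins, with biases $q>1/2$ and $1-q$. Then both rows can be made exactly fair after a finite initial segment if and only if $q\le 1/\sqrt2$, whereas the entropy condition allows $q$ up to about $0.890$.

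**Keywords:** Imprecise Probabilities, Chaotic Probabilities, Place Selection Rules, Markov Chains, Entropy, Exact Simulation

## 1 Introduction

### 1.1 What Can Be Seen in a Single Row?

To estimate a Markov chain, one collects the outcomes that follow each context $y$ and studies each of these *rows* separately. Fierens and Fine carried this practice over to chaotic probabilities, where a selection function $F$ picks the law of the next outcome from a set $\mathcal M(y)$ (see [5] and [14, Section 3.5]). Their subsequence selection rules see only the past of the row under analysis. We call such rules *local*.

Rêgo [14] interpreted the model as a generalized Markov chain and allowed the rules to see the entire past. He obtained a universal estimator, and remarked that the larger class of rules is crucial for it. This raises a question that seems not to have been studied: which sources are invisible to local rules, even to rules designed with full knowledge of $F$?

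The question is not trivial because $F$ has no private randomness. It can confuse the analyst of one row only by using the other rows as a secret key. Those rows are under analysis too, and they need keys of their own.

For example, take two coins that show 1 with probabilities $q$ and $1-q$. A public rule decides, from the outcomes so far, which coin to toss next. Anyone who sees the whole sequence predicts each toss with accuracy $q$. Can the successors of 0 be a perfectly fair coin sequence, and the successors of 1 as well? Apart from a finite initial segment, we show that they can precisely when $q\le1/\sqrt2$.

### 1.2 Previous Work and Overview

Estimation of chaotic probabilities with rules that see the whole past is developed in [6], [15] and [14]. The algorithmic randomness of imprecise forecasts [3] also uses the whole past.

The closest results on partial observation come from other fields. Gossner and Tomala [7] use entropy to characterize the limiting distributions of beliefs of one observer who sees a fixed function of each outcome. Barral and Feng [1] prove that a coordinate projection of a random Mandelbrot measure is absolutely continuous with respect to its expectation exactly when the measure has larger dimension than that expectation. Barral and Jin [2] extend this type of result by size-biasing. Channel resolvability [8], also with feedback [13], measures the external randomness needed to imitate an i.i.d. law approximately. Yu and Tan [16] show that exact synthesis by randomized codes can cost more than approximate synthesis.

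In our problem there is no external randomness, and several observers, each running on a clock of its own, must be fooled at once. We also optimize over all selection functions, rather than study a random one.

Section 2 presents the model. Section 3 defines three strengths of imitation and bounds from below the rate at which each row reveals information. Section 4 shows that one selection function attains all these bounds together, using the size-biasing method of [12] and [2]. Under a strict entropy inequality and with rational data, it also gives an efficient selection function. Section 5 determines the threshold for exact imitation with two coins. This needs a different method, because every conditional probability, however unlikely the condition, must equal $1/2$ without error. Section 6 draws the consequences for estimation, and Section 7 concludes.

## 2 From Model to Data

### 2.1 Sources and Their Rows

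Let $\mathcal X$ be an alphabet of $\xi\ge2$ symbols and let $K\ge1$. For each context $y\in\mathcal X^K$, let $\mathcal M(y)$ be a nonempty compact set of probability measures on $\mathcal X$. We assume throughout that all these measures give every symbol probability at least $\underline p>0$.

Fix an initial context $Y_0$. The outcomes are $X_1,X_2,\dots$, and $Y_n$ denotes the last $K$ symbols of $Y_0X^n$. A *selection function* $F$ is a map on finite histories such that
$$\nu_{n+1}:=F(X^n)\in\mathcal M(Y_n).$$
Under the process measure $P_F$, the conditional law of $X_{n+1}$ given $X^n$ is $\nu_{n+1}$.

The *row* $Z_y=(Z_{y,1},Z_{y,2},\dots)$ lists, in order, the outcomes $X_n$ with $Y_{n-1}=y$. Every row is almost surely infinite. We write $P_F^y$ for its law, $Z_y^m$ for its first $m$ entries, and $Z_y^{(n)}$ for the $\lambda_{y,n}$ entries produced by time $n$.

### 2.2 The Chain to Be Imitated

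Fix a Markov chain $Q=(Q_y)$ with $Q_y$ in the convex hull of $\mathcal M(y)$. Limiting row frequencies cannot lie anywhere else. The chain is irreducible. Let $P_Q$ be its law and $\pi$ its stationary distribution on contexts. For a word $u$, put $Q_y(u)=\prod_jQ_y(u_j)$. Under $P_Q$, after any history, the remaining entries of row $y$ have the product law $Q_y^\infty$.

Let $H$ denote Shannon entropy and $D$ relative entropy, with natural logarithms. Define
$$h_y=\max\Big\{\int H(\nu)\,d\rho(\nu):\ \rho \text{ a probability on }\mathcal M(y),\ \int\nu\,d\rho(\nu)=Q_y\Big\},\qquad h=\sum_y\pi_yh_y .$$
By Carathéodory's theorem, each maximum is attained by a finitely supported $\rho_y$. Intuitively, $h$ is the largest entropy rate of a source with the transition frequencies of $Q$.

**Example 2.1:** Let $\mathcal X=\mathbb Z/3\mathbb Z$, $K=1$ and $0<\epsilon<1$. Both members of $\mathcal M(y)$ repeat $y$ with probability $1/2$. The first moves to $y\pm1$ with probabilities $(1\pm\epsilon)/4$, and the second with probabilities $(1\mp\epsilon)/4$. Let $F$ use the first measure when the preceding run of equal symbols had length one, and the second otherwise.

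The length of the preceding run is geometric with parameter $1/2$. It is independent of the earlier run lengths and of the symbols of all runs so far, and it is not recorded in the current row. So, after the first run, each row is exactly i.i.d. with probabilities $(1/2,1/4,1/4)$, although this measure is never used.

## 3 From Data to Model

### 3.1 Local Subsequence Analysis

A *local rule* is a function $\varphi:\mathcal X^*\to\{0,1\}$ applied to one row. It selects $Z_{y,j}$ when $\varphi(Z_y^{j-1})=1$. We do not require $\varphi$ to be computable, and it may depend on $F$.

**Definition 3.1: (Imitation)** The selection function $F$

(a) **imitates** $Q$ if, for every $y$, every local rule $\varphi$ and every $x\in\mathcal X$,
$$\frac1m\sum_{j\le m}\varphi(Z_y^{j-1})\big(I\{Z_{y,j}=x\}-Q_y(x)\big)\to0\qquad P_F\text{-a.s.};$$

(b) **strongly imitates** $Q$ if $P_F^y\ll Q_y^\infty$ for every $y$;

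(c) **exactly imitates** $Q$ if there is an almost surely finite stopping time $\tau$ such that, for every $y$, the entries of row $y$ produced after time $\tau$ have law $Q_y^\infty$.

Under (a), every locally selected subsequence of positive density has frequencies $Q_y$. Under (b), each row has every almost sure property of an i.i.d. sequence, including Martin-Löf randomness when $Q_y$ is computable. All three notions concern one row at a time. Taken together, the rows determine the whole sequence.

The evidence against $Q$ in row $y$ is the likelihood ratio
$$W_{y,m}=P_F^y(Z_y^m)/Q_y(Z_y^m).$$

**Lemma 3.2:** *With all statements holding $P_F$-almost surely and for every $y$:*

1. *$\liminf_m m^{-1}\log W_{y,m}\ge0$.*
2. *$F$ imitates $Q$ if and only if $m^{-1}\log W_{y,m}\to0$.*
3. *$W_{y,m}$ converges in $(0,\infty]$, and $P_F^y\ll Q_y^\infty$ if and only if the limit is finite.*

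*Moreover, (c) implies (b), and (b) implies (a).*

**Proof:** Let $\mu_j$ be the conditional law of $Z_{y,j}$ given $Z_y^{j-1}$. It is an average of members of $\mathcal M(y)$, so its entries are at least $\underline p$. The strong law for bounded martingale differences gives
$$\log W_{y,m}=\sum_{j\le m}D(\mu_j\|Q_y)+o(m),$$
which proves 1.

The same law allows us to replace $I\{Z_{y,j}=x\}$ by $\mu_j(x)$ in (a). Consider the rules that select when $\mu_j(x)>Q_y(x)$, and sum over $x$. This shows that (a) implies $\sum_{j\le m}\|\mu_j-Q_y\|_1=o(m)$, and the converse is clear. By Pinsker's inequality and the lower bound $\underline p$, this condition is equivalent to $\sum_{j\le m}D(\mu_j\|Q_y)=o(m)$. This proves 2.

Statement 3 is the usual likelihood ratio criterion for absolute continuity [4, Section 4.3]. Together with 2, it shows that (b) implies (a). Finally, under (c), a $Q_y^\infty$-null set $N$ satisfies $P_F^y(N)\le\sum_uQ_y^\infty\{z:uz\in N\}=0$, where $u$ ranges over finite words. ∎

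### 3.2 What a Row Must Reveal

A row cannot contain more entropy than the sequence from which it is taken. Put
$$\Lambda_y=\max\{0,\ H(Q_y)-h/\pi_y\}.$$

**Theorem 3.3: (Entropy Bound)** *Suppose that, $P_F$-almost surely, the relative frequencies in each row $y$ converge to $Q_y$. Then for every $y$,*
$$\liminf_m\frac1m\log W_{y,m}\ge\Lambda_y\qquad P_F\text{-a.s.}$$

**Proof:** Every limit point of $(\lambda_{y,n}/n)_y$ is stationary for $Q$. Hence $\lambda_{y,n}/n\to\pi_y$, and the time $T_m$ of the $m$-th entry of row $y$ satisfies $T_m/m\to1/\pi_y$.

By the martingale strong law, the average of the measures used at the first $m$ visits to a context $y'$ tends to $Q_{y'}$. Any weak limit of their empirical distribution therefore has mean $Q_{y'}$, and so has mean entropy at most $h_{y'}$. Using the strong law once more,
$$-\log P_F(X^n)=\sum_{i\le n}H(\nu_i)+o(n)\le hn+o(n).$$
Now $P_F^y(Z_y^m)\ge P_F(X^{T_m})$ and $\log Q_y(Z_y^m)=-mH(Q_y)+o(m)$. Thus
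$$\log W_{y,m}\ge m\big(H(Q_y)-h/\pi_y\big)-o(m).$$
Combine this with part 1 of Lemma 3.2. ∎

## 4 Sources Hidden from All Local Rules

### 4.1 Attaining the Bound in Every Row

One might expect the rows to compete for the entropy of the source. The next theorem shows that they do not: all of it is available to each row.

**Theorem 4.1: (Attainment)** *There is a selection function $F$ such that, $P_F$-almost surely and for all $y$, the frequencies in row $y$ converge to $Q_y$ and*
$$\frac1m\log W_{y,m}\to\Lambda_y.$$
*Moreover, $P_F^y\ll Q_y^\infty$ for every $y$ with $\pi_yH(Q_y)<h$.*

**Proof:** Choose the values of $F$ independently at all histories, using $\rho_y$ at a history with context $y$. Then draw $X$ from $P_F$. Under the joint law, $(Y_{n-1},\nu_n,X_n)$ is a finite irreducible Markov chain, and $X$ has law $P_Q$. The ergodic theorem gives the row frequencies, and also
$$\frac1k\log\frac{P_F(X^k)}{Q_y(Z_y^{(k)})}\to\pi_yH(Q_y)-h. \tag{1}$$

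Let $\mathcal G$ be generated by all the pairs $(\nu_n,X_n)$. Given $\mathcal G$, the values of $F$ at histories that are not prefixes of $X$ remain independent, with their original laws.

The number $P_F^y(Z_y^m)$ is the probability that a second path drawn from $P_F$ has row $y$ beginning with $Z_y^m$. Such a path either agrees with $X$ up to time $T_m$, or first differs from it at some time $k+1\le T_m$. In the second case $Y_k\neq y$, since otherwise the two rows would differ. After averaging over the values of $F$ off the first path, the second path continues as the chain $Q$. It therefore produces the remaining entries with probability $Q_y(Z_y^m)/Q_y(Z_y^{(k)})$. Consequently,
$$E[W_{y,m}\mid\mathcal G]\le\sum_{k=0}^{T_m}\frac{P_F(X^k)}{Q_y(Z_y^{(k)})}. \tag{2}$$

By (1), the right side is at most $\exp(m\Lambda_y+o(m))$. Markov's inequality and the Borel–Cantelli lemma give $W_{y,m}\le m^2E[W_{y,m}\mid\mathcal G]$ for all large $m$. Hence $\limsup_m m^{-1}\log W_{y,m}\le\Lambda_y$.

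If $\pi_yH(Q_y)<h$, the right side of (2) is almost surely bounded in $m$. Fatou's lemma then gives $\liminf_mW_{y,m}<\infty$.

By Fubini's theorem, for almost every $F$ these conclusions hold $P_F$-almost surely for all $y$. Apply Theorem 3.3 and Lemma 3.2. ∎

**Corollary 4.2: (Threshold for Imitation)** *Some selection function imitates $Q$ if and only if*
$$\max_y\ \pi_yH(Q_y)\le h. \tag{3}$$
*If the inequality is strict, some selection function strongly imitates $Q$.*

**Proof:** Imitation gives the row frequencies, by taking $\varphi\equiv1$. Now combine Lemma 3.2 with Theorems 3.3 and 4.1. ∎

### 4.2 Simulation

The function just obtained may be very complex, while the estimation theory of [14] requires a selection function of limited Kolmogorov complexity. We now show that, with rational data and a strict inequality, a very simple one suffices. The proof uses the second moment estimate behind the leftover hash lemma [9], followed by the method of conditional expectations.

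**Theorem 4.3: (Efficient Imitation)** *For each $y$, let $\rho_y$ give rational weights to finitely many rational members of $\mathcal M(y)$ and have mean $Q_y$. Assume that*
$$\max_y\pi_yH(Q_y)<h':=\sum_y\pi_y\int H\,d\rho_y.$$
*Then there is an $F$ with the following properties.*

1. *$F(x^n)$ depends only on $n$ and the last $O(\log n)$ symbols, and is computable in time polynomial in $n$.*
2. *$F$ strongly imitates $Q$.*
3. *For every $y$ and all sets of words $E_N$, if $P_Q(Z_y^{(N)}\in E_N)\to0$, then $P_F(Z_y^{(N)}\in E_N)\to0$.*

**Proof:** *Step 1: a sufficient condition.* Put
$$\delta_n=\sum_{y}\sum_{u,y',x}\Big|E_{P_F}\Big[I\{Z_y^{(n)}=u,\,Y_n=y'\}\big(\nu_{n+1}(x)-Q_{y'}(x)\big)\Big]\Big|,$$
where $u$ ranges over words, $y'$ over contexts and $x$ over symbols.

Let $P^{(n)}$ follow $F$ for the first $n$ outcomes and $Q$ afterwards. The laws of $(Z_y^{(n)},Y_n,X_{n+1},X_{n+2},\dots)$ under $P^{(n)}$ and $P^{(n+1)}$ differ by at most $\delta_n$ in total variation. For $n<N$, this tuple determines $Z_y^{(N)}$. Since also $P^{(k)}\le\underline p^{-k}P_Q$, we have for $k\le N$
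$$P_F(Z_y^{(N)}\in E)\le\underline p^{-k}P_Q(Z_y^{(N)}\in E)+\sum_{n\ge k}\delta_n. \tag{4}$$

If $\sum\delta_n<\infty$, this proves property 3. Letting $N\to\infty$ gives the same inequality between $P_F^y$ and $Q_y^\infty$ on finite unions of cylinders, and hence on all Borel sets. This proves property 2. It remains to make $\delta_n$ summable.

*Step 2: random tables.* Let $t_n=\min\{n,\lceil C\log(n+1)\rceil\}$, with $C$ a large integer. Let the *window* $V_n$ consist of the last $t_n+K$ symbols of $Y_0X^n$. Since $t_{n+1}\le t_n+1$, the window $V_{n+1}$ is determined by $V_n$ and $X_{n+1}$. Set $F(X^n)=G_n(V_n)$. All entries of the tables $G_n$ are drawn independently, using $\rho_y$ for a window ending in $y$.

Choose a rational $\theta\in(0,1)$ with $2\log(1/\theta)<h'-\max_y\pi_yH(Q_y)$. Fix $n$ and $y$, and put $L=\lfloor t_n/2\rfloor$ and $r=n-L$. Given $V_r=s$, a continuation $v\in\mathcal X^L$ has some probability $a(s,v)$. It adds a word $u(s,v)$ to row $y$ and ends in a context $y'(s,v)$. Let $\Delta(s,v)$ be the entry of $G_n$ that it reaches, minus $Q_{y'(s,v)}$.

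Call $v$ *good* if $a(s,v)\le\theta^{2L}Q_y(u(s,v))$, and *bad* otherwise. Put
$$A(s,u,y',x)=\sum_{\substack{v\text{ good}\\ u(s,v)=u,\ y'(s,v)=y'}}a(s,v)\,\Delta(s,v)(x).$$
Condition on $X^r$, apply the triangle inequality, and use $|A|\le b+A^2/b$ for $b>0$. This gives $\delta_n\le\Phi_n$, where
$$\Phi_n=\sum_y\sum_sP_F(V_r=s)\Bigg[2\sum_{v\text{ bad}}a(s,v)+\sum_{|u|\le L,\,y',\,x}\Big(\theta^LQ_y(u)+\frac{A(s,u,y',x)^2}{\theta^LQ_y(u)}\Big)\Bigg].$$

The bracket depends only on $G_r,\dots,G_n$, while $P_F(V_r=s)$ depends only on earlier tables. Distinct continuations reach distinct entries of $G_n$. So the vectors $\Delta(s,v)$ are independent and centered, given the earlier tables. Averaging over $G_n$ bounds $A^2$ by $\sum a(s,v)^2$, taken over the same good $v$. The second sum in the bracket therefore has expectation at most $(\xi^{K+1}(L+1)+\xi)\theta^L$.

The expectation of $\sum_{v\text{ bad}}a(s,v)$ is the probability that
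$$\sum_{i=1}^L\big(-\log\nu_i(X_i)+I\{Y_{i-1}=y\}\log Q_y(X_i)\big)<2L\log(1/\theta)$$
for the chain that draws $\nu_i$ from $\rho_{Y_{i-1}}$ and $X_i$ from $\nu_i$. The summand has stationary mean $h'-\pi_yH(Q_y)$. By the Chernoff bound for finite irreducible chains, this probability is at most $c_1e^{-c_2L}$, with $c_1,c_2>0$ independent of $s$ and $C$. For $C$ large, there is thus an $n_0$ such that
$$E[\Phi_n\mid G_0,\dots,G_{r-1}]\le n^{-2}\qquad(n\ge n_0). \tag{5}$$

*Step 3: removing the randomness.* Fix the tables in order, one entry at a time. While fixing $G_k$, choose each entry so that the conditional expectation of $\sum_{n_0\le n\le2k}\Phi_n$ does not increase. Passing from $k-1$ to $k$ adds at most the terms $n=2k-1$ and $n=2k$. Both have $r\ge k$, so (5) applies to them. The conditional expectation therefore stays below $\sum n^{-2}$. Since $\Phi_n$ is determined by $G_0,\dots,G_n$, we obtain $\sum_n\delta_n<\infty$.

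These conditional expectations are rational and can be computed in time polynomial in $k$. There are polynomially many windows. The expectation of $P_F(V_r=s)$ is found by forward recursion, with each unfixed entry replaced by its mean. The bracket is a sum of polynomially many terms, indexed by continuations or pairs of continuations. Each term involves $O(\log k)$ table entries, whose possible values can be enumerated in polynomial time. This proves property 1. ∎

## 5 Exactly Fair Rows

In this section $\mathcal X=\{0,1\}$, $K=1$, $1/2<q<1$ and $p=1-q$. Both transition sets consist of the two coins $(p,q)$ and $(q,p)$, and $Q$ is the fair coin.

Exact imitation must succeed even on very unlikely rows. The relevant quantity turns out to be the min-entropy $-\log q$ of a toss, which must be at least $\frac12\log2$.

**Theorem 5.1: (Threshold for Exact Imitation)** *In the two-coin model with $K=1$, some selection function exactly imitates the fair coin if and only if $q\le1/\sqrt2$.*

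The sequence splits into alternating runs of zeros and ones. A row is fair exactly when the lengths of its runs are i.i.d., with probability $2^{-k}$ for length $k$.

A *plan* for a run is a sequence $f\in\{p,q\}^{\mathbb N}$, where $f_k$ is the probability that the $k$-th toss continues the run. Put
$$P_f(k)=f_1\cdots f_{k-1}(1-f_k),\qquad s_k(f)=\prod_{j\le k}2f_j,\qquad s_0(f)=1.$$
Specifying $F$ amounts to assigning a plan to each finite list of past run lengths.

The analyst of a row has a posterior distribution on these lists. We keep every posterior weight small, and give exactly half of the posterior mass to each coin at every toss. Most lists follow plans that do this approximately. A reserve of very light lists cancels the error.

### 5.1 Cancelling Errors

**Lemma 5.2:** *There is a constant $B=B(q)$ with the following property. Let $(b_i)$ be positive weights with finite sum $m$, each at most $1/B$ times the sum of the weights strictly smaller than it. Let $e_0=0$ and $|e_k|\le m/B$ for all $k$. Then there are plans $f_i$ such that, for all $i$ and $k$,*
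$$\sum_jb_js_k(f_j)=m+e_k,\qquad s_k(f_i)\le2q/p.$$

**Proof:** Assume $m=1$ and $B\ge3$. Arrange the weights in nonincreasing order and put $S_j=\sum_{i>j}b_i$, so that $S_j\ge Bb_j$. For $g\ge0$, let $j_g$ be the least $j\ge0$ with $S_j\le2^{-g}$. Since $S_{j-1}\le\frac43S_j$, we have $S_{j_g}\ge\frac342^{-g}$.

For $g\ge1$, *block $g$* consists of the indices $j_{g-1}<i\le j_g$. Its mass $m_g$ is at least $2^{-g-1}$, and each of its weights is at most $2^{1-g}/B$.

Put $\epsilon=8q/(pB)$. Take $B$ so large that
$$6\epsilon\le1,\qquad 2p(1+6\epsilon)\le1-4\epsilon,\qquad 2q(1-6\epsilon)\ge1+4\epsilon.$$
Write $s_{i,k}=s_k(f_i)$ and
$$E_{g,k}=-e_k+\sum_{i\le j_g}b_i(s_{i,k}-1).$$
We choose the plans by induction on $k$, maintaining two conditions:

(A) within each block, $\max_is_{i,k}\le(q/p)\min_is_{i,k}$;

(B) $|E_{g,k}|\le\epsilon2^{-g}$ for all $g\ge0$.

Both hold for $k=0$, and (B) always holds for $g=0$. By (B), the current mass $\sum b_is_{i,k}$ of block $g$ is within $3\epsilon2^{-g}\le6\epsilon m_g$ of $m_g$. With (A), this gives $s_{i,k}\le2q/p$.

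Choose the $(k+1)$-th terms block by block. To make $E_{g,k+1}$ vanish, block $g$ would need new mass $m_g-E_{g-1,k+1}$, which is within $4\epsilon m_g$ of $m_g$. Using $p$ throughout the block gives at most this target, and using $q$ throughout gives at least this target.

Switch the indices from $p$ to $q$ one at a time, in nondecreasing order of $s_{i,k}$. Each switch changes the mass by at most
$$2\cdot\frac{2^{1-g}}B\cdot\frac{2q}p=\epsilon2^{-g},$$
so we can stop at a point where (B) holds. If $s\le s'\le(q/p)s$, then the ratio of $2qs$ to $2ps'$ lies in $[1,q/p]$. So (A) is preserved as well. Letting $g\to\infty$ in (B) gives the required sum. ∎

### 5.2 One Run

Call a countable family of positive weights with sum one *$\eta$-admissible* if it can be split into

- *light* weights, each at most $\eta p/q$, whose total lies in $[p,1/2]$, and
- *heavy* weights, each at most $2q\eta$.

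The next lemma says that admissibility survives one unobserved run followed by one observed run. The plans of the unobserved run are arbitrary. This is what allows the two rows to be treated separately.

**Lemma 5.3:** *Let $q\le1/\sqrt2$, and let $\eta>0$ be sufficiently small in terms of $q$. Let $(a_w)$ be $\eta$-admissible, with an arbitrary plan $g_w$ attached to each $w$. For $l\ge1$, give the atom $i=(w,l)$ the weight $a_i=a_wP_{g_w}(l)$. Then there are plans $f_i$ such that, for every $k\ge1$, the weights*
$$2^ka_iP_{f_i}(k)$$
*sum to one and are $\eta$-admissible.*

**Proof:** *Step 1: classes of atoms.* Every plan satisfies $P_g(l)\le q^l$. Also, $P_g(l)>p$ for at most one $l$, because this requires every toss of the run to take its likelier value.

Let $C_1$ contain the atoms with $w$ light. Let $C_3$ contain those with $w$ heavy and $P_{g_w}(l)>p$, and let $C_2$ contain the rest. The weights in $C_1$, $C_2$ and $C_3$ are at most
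$$p\eta,\qquad 2pq\eta,\qquad 2q^2\eta\le\eta,$$
respectively. The mass of $C_1$ lies in $[p,1/2]$. The heavy $w$ have total weight in $[1/2,q]$, so the mass of $C_3$ is at most $q^2\le1/2$.

Fix $k_0$ with $q^{k_0}\le p/4$. The *reserve* $R\subset C_2$ consists of the atoms with $w$ heavy and $l\ge k_0$. With $c=p^{k_0}/4$, we claim that
$$\sum_{i\in R,\ a_i<x}a_i\ \ge\ \frac{cx}\eta\qquad(0<x\le\eta). \tag{6}$$
For a heavy $w$, put $r_l=a_w\sum_{l'\ge l}P_{g_w}(l')$. Then $r_1=a_w$ and $pr_l\le r_{l+1}\le qr_l$. Take the least $l\ge k_0$ with $r_l\le x$. The atoms $(w,l')$ with $l'\ge l$ each weigh less than $x$, and their total is
$$r_l\ge\min\{a_wp^{k_0-1},\,px\}\ge a_wp^{k_0}x/(2\eta).$$
Summing over the heavy $w$ proves (6).

*Step 2: the first toss.* Assume $\eta\le c$. By (6), each weight in $C_2$ is at most the sum of the strictly smaller weights in $C_2$. Greedy selection in nonincreasing order therefore yields a subset of $C_2$ with any prescribed mass between zero and the mass of $C_2$ (Kakeya [10]).

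Hence there is a set $J$ of mass exactly $1/2$ with $C_1\subset J\subset C_1\cup C_2$. Put $f_{i,1}=q$ on $J$ and $f_{i,1}=p$ elsewhere. The new weights $b_i=2f_{i,1}a_i$ sum to one. Using $2q^2\le1$, we find
$$b_i\le\frac{\eta p}q\ \text{ on }C_1,\qquad b_i\le2p\eta\ \text{ on }C_2\cup C_3,\qquad b_i\le\frac{\eta p}{2q}\ \text{ on }R. \tag{7}$$
The new mass of $C_1$ is at least $2qp\ge p$.

By (6), the new mass $m$ of $R$ is at least $2pc$. Now take $i\in R$ and apply (6) with $x=b_i/(2q)$. This shows that the new reserve weights strictly below $b_i$ sum to at least $cp\,b_i/(q\eta)$.

*Step 3: later tosses outside the reserve.* On the interval $\mathcal I=[p/q,1)$, define
$$T(z)=\begin{cases}2qz,& z<1/(2q),\\ 2pz,& z\ge1/(2q).\end{cases}$$
In the coordinate $\log z$, this is a rotation of a circle of length $\log(q/p)$. Each $z$ defines a plan with $k$-th term $T^k(z)/(2T^{k-1}(z))\in\{p,q\}$. For this plan, $s_k$ equals $\sigma_k(z):=T^k(z)/z$.

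Since $T^k$ is also a rotation, $\sigma_k$ is a step function with at most one jump and with values in $(p/q,q/p)$. It is the derivative of the piecewise linear bijection $T^k$ of $\mathcal I$. Its average over $\mathcal I$ is therefore one.

Lay the atoms outside $R$ along $\mathcal I$ as consecutive intervals, with lengths proportional to $b_i$ and with those of $C_1$ first. Let $z_i$ be the midpoint of the interval of $i$. The class $C_1$ covers at least the first fraction $p$ of $\mathcal I$, which is $[p/q,2p)$. By (7), $b_i\le\eta z_i$ for every $i\notin R$.

From the second toss on, let $i$ follow the plan of $z_i$. After $k$ further tosses, its weight is
$$b_i\sigma_k(z_i)\le\eta T^k(z_i)<\eta.$$
At most one interval contains the jump of $\sigma_k$ in its interior. Hence
$$\sum_{i\notin R}b_i\sigma_k(z_i)=1-m-e_k,\qquad e_0=0,\quad|e_k|\le\eta q/p.$$

*Step 4: later tosses in the reserve.* Take $\eta$ so small that $cp/(q\eta)\ge B$ and $\eta q/p\le2pc/B$. By Step 2, Lemma 5.2 applies to the reserve and the errors $e_k$. Use the resulting plans from the second toss on. After $k$ further tosses, the reserve has mass $m+e_k$, and by (7) each of its weights is at most $\eta$.

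We have now defined all the plans, and for every $k\ge0$,
$$\sum_ia_is_k(f_i)=1,\qquad a_is_k(f_i)\le\eta. \tag{8}$$

*Step 5: stopping.* Fix $k\ge1$ and put $a_i'=a_is_{k-1}(f_i)$. By (8), $\sum a_i'=\sum2f_{i,k}a_i'=1$. So the atoms with $f_{i,k}=q$ have $a'$-mass exactly $1/2$. Again by (8), each of them satisfies $a_i'\le\eta/(2q)$. Now
$$2^ka_iP_{f_i}(k)=2(1-f_{i,k})a_i'.$$
Where $f_{i,k}=q$, these weights are at most $\eta p/q$ and have total $p$. Where $f_{i,k}=p$, they are at most $2q\eta$ and have total $q$. ∎

### 5.3 Proof of Theorem 5.1

Suppose first that $F$ exactly imitates the fair coin. Take a finite history $w$ at whose end $\tau$ occurs. Extend it by $n$ outcomes, each the likelier one under $F$. The extension has probability $P_F(w)q^n$. It prescribes at least $n/2$ entries after time $\tau$ in one of the two rows, so its probability is at most $2^{-n/2}$. Letting $n\to\infty$ gives $q\le1/\sqrt2$.

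Conversely, let $q\le1/\sqrt2$ and take $\eta$ as in Lemma 5.3. Choose $t_0$ with
$$q^{t_0-1}\le\min\{\eta p/q,\ 1/2-p\}.$$
Use arbitrary plans for the first $t_0$ runs, and let $\tau$ be the time at which run $t_0+1$ begins. For $t>t_0$, let $O_t$ list the lengths of those runs $t-2,t-4,\dots$ whose index exceeds $t_0$. This is what the row of run $t$ has recorded since $\tau$.

We assign plans to run $t$ by induction, maintaining the following statement:

> Given any value of $O_t$, the conditional law of the first $t-2$ run lengths is $\eta$-admissible.

For $t=t_0+1$ and $t=t_0+2$, the list $O_t$ is empty and every weight is at most $q^{t_0-1}$. We declare weights light one at a time until their total reaches $p$, and the statement follows.

Suppose that it holds for $t$ and that run $t-1$ has its plans. Apply Lemma 5.3 separately for each value of $O_t$, with those plans as the $g_w$. This assigns a plan to every list of $t-1$ run lengths. By the lemma, run $t$ has length $k$ with conditional probability $2^{-k}$ given $O_t$, and the statement holds for $t+2$.

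Thus, after $\tau$, the runs of each symbol have i.i.d. geometric lengths, and both rows are exactly fair. ∎

## 6 Consequences for Generalized Markov Chains

### 6.1 Whole-Past Rules Are Necessary

Let $F$ be as in Theorem 4.3. Its restriction to histories of length at most $n$ has Kolmogorov complexity $O(\log n)$. It therefore satisfies the complexity hypothesis of Rêgo's universal estimation theorem [14, Theorem 4.1] at every positive rate. Write $d(\mu,\mu')=\max_x|\mu(x)-\mu'(x)|$.

**Corollary 6.1:** *Let $F$ be as in Theorem 4.3. Fix $\alpha,\epsilon>0$, $\kappa\ge0$ and $\beta<\alpha^2\epsilon^2/2$. Let $\Psi_n$ be any family of at most $n^\kappa e^{\beta n}$ local rules. With $P_F$-probability tending to one, for every $y$, every rule in $\Psi_n$ that selects at least $\alpha n$ terms of $Z_y^{(n)}$ gives relative frequencies within distance $\epsilon$ of $Q_y$.*

**Proof:** Fix $y$. Under $P_Q$, Azuma's inequality and a union bound show that the failure probability is at most $2\xi n^\kappa e^{\beta n}e^{-\alpha^2\epsilon^2n/2}$, as in [14, Theorem 3.2]. Failure is determined by $Z_y^{(n)}$. Apply property 3 of Theorem 4.3. ∎

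These families are as large as the universal family of [14]. If $d(Q_y,\mathcal M(y))>4\epsilon$ for all $y$, then with probability tending to one their estimates come within $3\epsilon$ of no member of $\mathcal M(y)$. So that theorem becomes false if its rules are required to be local. Property 3 shows more: any estimator that reads a single row and is consistent under $Q$ also converges in probability to $Q_y$ under $P_F$.

### 6.2 Long Contexts

Longer contexts make the rows thinner, and so make imitation easier.

**Corollary 6.2:** *If $(1-\underline p)^K\log\xi\le\underline p$, then every chain $Q$ with $Q_y$ in the convex hull of $\mathcal M(y)$ for all $y$ can be strongly imitated.*

**Proof:** We have $\pi_y\le(1-\underline p)^K$, $H(Q_y)\le\log\xi$ and $h\ge-\log(1-\underline p)>\underline p$. So (3) is strict. ∎

### 6.3 Two Coins

For two coins, all three notions of imitation can be settled. Let $q_*\approx0.890$ be the solution in $(1/2,1)$ of $H(q_*,1-q_*)=\frac12\log2$.

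**Corollary 6.3:** *In the two-coin model with $K=1$, the fair coin can be*

- *imitated if and only if $q\le q_*$;*
- *strongly imitated if and only if $q<q_*$;*
- *exactly imitated if and only if $q\le1/\sqrt2$.*

**Proof:** Here $\pi_y=1/2$, $H(Q_y)=\log2$ and $h=H(q,p)$. By Corollary 4.2 and Theorem 5.1, it remains only to exclude strong imitation at $q=q_*$.

Under strong imitation, both likelihood ratios are almost surely bounded. Since $W_{y,\lambda_{y,n}}\ge P_F(X^n)2^{\lambda_{y,n}}$ and $\lambda_{0,n}+\lambda_{1,n}=n$, the quantity
$$\log P_F(X^n)+\tfrac n2\log2$$
is then bounded above. But, for every $F$, its increments are i.i.d., equal to $\log(\sqrt2\,q)$ with probability $q$ and $\log(\sqrt2\,p)$ with probability $p$. At $q=q_*$ this is a nondegenerate centered random walk, which is almost surely unbounded above. ∎

## 7 Conclusions and Future Work

A generalized Markov chain can use each row as a key for the others. For the models considered here, inequality (3) says exactly when this defeats all local selection rules. When it fails, Theorems 3.3 and 4.1 give the least rate at which evidence must accumulate in each row. Agreement of all rows with an i.i.d. model therefore does not establish that the transition probabilities are precise.

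Three questions remain open. First, we have decided strong imitation in the equality case of (3) only for two coins. Second, our exact threshold concerns two coins with $K=1$. For larger $K$, the argument of Section 5.3 gives the necessary condition $q\le2^{-2^{-K}}$, and we do not know whether it is sufficient. Third, the construction of Section 5 works with infinite posterior distributions, and we do not know whether exactly fair rows can be generated efficiently up to the threshold.
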